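\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Maximum likelihood over H\"older balls]{Maximum likelihood over H\"older balls beats the entropy bound and misses the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we determine how fast maximum likelihood learns a density from a full H\"older ball that is too large for the entropy integral to converge. For smoothness $0<\alpha<1$, dimension $d\ge 6$, and true densities bounded away from zero, the worst-case squared $L^2$ or Hellinger risk is $n^{-\alpha(2-\alpha)/d}$, up to a logarithmic factor. This is polynomially faster than the bound $n^{-\alpha/d}$ of Birg\'e and Massart, and polynomially slower than the minimax rate. The proof treats the estimator as the potential of an optimal transport problem with a concave cost.
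\end{abstract}

\maketitle

\section{Introduction}

In this paper we find the exponent of convergence of the maximum likelihood estimator, that is, of empirical risk minimization with the logarithmic loss, over the ball of $\alpha$-H\"older densities on $[0,1]^d$. For $0<\alpha<1$ and $d\ge6$, we prove that its worst-case squared risk is the middle term in
\begin{equation}\label{eq:three}
\underbrace{n^{-2\alpha/(2\alpha+d)}}_{\text{Minimax rate}}\ \ll\
\underbrace{n^{-\alpha(2-\alpha)/d}}_{\text{Maximum likelihood}}\ \ll\
\underbrace{n^{-\alpha/d}}_{\text{Entropy bound}},
\end{equation}
up to a factor $\log^4 n$. The lower bound holds in every dimension $d\ge2$. The upper bound needs $d\ge 6-2\alpha$, and we do not determine the rate in lower dimensions.

The problem goes back to Birg\'e and Massart \cite{BM}. Their theory of minimum contrast estimators, like that of Wong and Shen \cite{WS}, gives the minimax rate \cite{YB} when $\alpha>d/2$, but only the entropy bound in \eqref{eq:three} when $\alpha<d/2$. They showed that the loss is real for specially constructed classes. Those examples do not decide what happens on the H\"older ball itself. Schmidt-Hieber and Zamolodtchikov \cite[\S6.1]{SZ} record the least squares version of this question as open.

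Other classes with a divergent entropy integral have been treated one at a time. Han \cite{Han} and Kur et al.~\cite{KDR} found classes on which empirical risk minimization is minimax optimal, up to logarithms. In contrast, Kur et al.~\cite{KGGS} showed that convex regression attains the entropy bound, again up to logarithms. Two recent preprints \cite{Lip1,Lip2} study Lipschitz regression, and \cite{Lip2} finds a worst-case uniform error $n^{-1/(2d)}$ for $d\geq3$. This agrees with the entropy bound at $\alpha=1$, where the last two terms of \eqref{eq:three} coincide. To our knowledge, for maximum likelihood with $\alpha<1$ nothing better than the two outer terms has been published.

Chatterjee \cite{Ch} showed that the error of least squares is decided by where the noise process is nearly maximized, and Kur et al.~\cite{KPR} showed that any suboptimality comes from bias. We take the same view, and compute the bias with tools from other fields. Concave transport costs were studied by Gangbo and McCann \cite{GM}. Our stability estimate for potentials plays the role of the one proved by Delalande and M\'erigot \cite{DM} for the quadratic cost, and its proof uses the piecewise linear dilations of Ajtai et al.~\cite{AKT}. We combine it with Stampacchia's truncation method \cite{St} and a variance inequality, following a scheme familiar from stochastic homogenization \cite{GO}.

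\section{Density estimation, variational problems, and optimal transport}

\subsection{H\"older constrained maximum likelihood}

Fix $d\ge2$, $0<\alpha<1$, $L>0$ and $0<b<1$, and let $\Omega=[0,1]^d$. Constants $C,c>0$ depend only on these parameters and may vary between occurrences. Write $\kappa(z)=|z|^\alpha$, with the Euclidean norm. We call $V$ \emph{$L$-H\"older} if $|V(x)-V(y)|\le L\kappa(x-y)$, and simply \emph{H\"older} if this holds with constant one. For a signed measure $\sigma$ we write $\ip{\sigma}{V}=\int V\,d\sigma$.

Let $\F$ be the set of all $L$-H\"older probability densities on $\Omega$. It is convex, and compact in the uniform norm. Given independent samples $X_1,\dots,X_n$ from $f_0\in\F$, with empirical measure $P_n$, let $\hat f$ be any measurable solution of
\begin{equation}\label{eq:mle}
\max_{f\in\F}\ \frac1n\sum_{i=1}^n\log f(X_i).
\end{equation}
We study the worst-case risk
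\[
\mathcal R_n=\sup_{f_0\in\F,\ f_0\ge b}\E\|\hat f-f_0\|_{L^2(\Omega)}^2 .
\]
Since $f_0\ge b$ and $\F$ is uniformly bounded, squared Hellinger distance gives the same risk up to constants.

The linear part of the log-likelihood ratio is
\begin{equation}\label{eq:nu}
\ip{P_n}{f/f_0-1}=\ip{\nu}{f-f_0},\qquad \nu=\frac1n\sum_{i=1}^n\frac{\delta_{X_i}}{f_0(X_i)}-dx .
\end{equation}
The entropy argument bounds the risk by the supremum of \eqref{eq:nu} over $\F$. We will show that a density very close to $f_0$ collects almost as much of this linear term as $\hat f$ does, so that the leading contribution cancels.

\subsection{Transport with a concave cost}\label{sec:ot}

Maximizing a linear functional over H\"older functions is dual to optimal transport for the metric $\kappa(x-y)$. We recall the Kantorovich--Rubinstein theorem \cite[Ch.~5]{Vi}. For two measures $\mu,\mu'$ of equal finite mass on a compact metric space, the least cost of transporting $\mu'$ to $\mu$ equals the maximum of $\ip{\mu-\mu'}{V}$ over $1$-Lipschitz $V$, and both extrema are attained.

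\begin{definition}
Let $D$ be $\Omega$ or $\R^d$, and let $\X\subset D$ be locally finite. A \emph{tight pair} is a H\"older function $U$ on $D$ together with a measurable map $T:D\to\X$ such that $U(Tx)-U(x)=\kappa(x-Tx)$ almost everywhere. The \emph{gap} of a H\"older function $V$ is
\[
g_V(x)=V(x)-V(Tx)+\kappa(x-Tx)\ge0 .
\]
\end{definition}

Suppose $U$ is H\"older and almost every $x$ has some $y\in\X$ with $U(y)-U(x)=\kappa(x-y)$. By continuity, $U(x)=\sup_{y\in\X}\{U(y)-\kappa(x-y)\}$ everywhere. Hence $U$ is locally Lipschitz off $\X$, and for almost every $x$ any such $y$ satisfies
\begin{equation}\label{eq:grad}
\nabla U(x)=-\nabla\kappa(x-y).
\end{equation}
This determines $y$, because $\nabla\kappa$ is injective. Now let $\mu$ be a probability measure on a finite set $\X\subset\Omega$, and let $U$ maximize $\ip{\mu-dx}{\cdot}$ over H\"older functions. By duality and the uniqueness of $y$, there is a map $T$ pushing $dx$ to $\mu$ such that $(U,T)$ is tight. Consequently
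\begin{equation}\label{eq:gap}
\int_\Omega g_V\,dx=\ip{\mu-dx}{U-V}.
\end{equation}

\section{Stability of potentials}

\subsection{Generic potentials}

Our first observation is deterministic: a function with a small gap has nearly the same Haar coefficients as the potential.

\begin{lemma}\label{lem:haar}
Let $(U,T)$ be tight and let $V$ be H\"older. Let $B\subset D$ be a coordinate box, bisect it along a side of length $s$, and let $\psi$ equal $1$ on one half and $-1$ on the other. Then for $|\theta|\le1/2$
\begin{equation}\label{eq:haar}
\theta\int_B(V-U)\psi\le\int_Bg_V+C\theta^2\Big(s^\alpha|B|+s^2\int_B\dist(x,\X)^{\alpha-2}\,dx\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the side is $0\le x_1\le s$, with $\psi=1$ for $x_1<s/2$. Set $\xi(x)=\theta\min(x_1,s-x_1)e_1$. Then $x\mapsto x+\xi(x)$ is a bijection of $B$ with Jacobian $1+\theta\psi$. Concavity of $t^{\alpha/2}$ gives $\kappa(z+\xi)\le\kappa(z)+\xi\cdot\nabla\kappa(z)+|\xi|^2|z|^{\alpha-2}$. With \eqref{eq:grad} this yields
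\begin{equation}\label{eq:push}
V(x+\xi)\ge V(Tx)-\kappa(x+\xi-Tx)\ge V(x)-g_V(x)+\xi\cdot\nabla U(x)-\theta^2s^2\dist(x,\X)^{\alpha-2}.
\end{equation}
Almost every line in the direction $e_1$ avoids $\X$, so integration by parts gives $\int_B\xi\cdot\nabla U=-\theta\int_BU\psi$. Changing variables, we also have
\[
\int_B\big(V(x+\xi)-V(x)\big)\,dx=-\theta\int_BV(x+\xi)\psi(x)\,dx=-\theta\int_BV\tilde\psi,
\]
where $\tilde\psi=(1+\theta)^{-1}$ for $x_1<(1+\theta)s/2$ and $\tilde\psi=-(1-\theta)^{-1}$ otherwise. On each line, $\tilde\psi-\psi$ has integral zero and $L^1$ norm at most $C|\theta|s$, while $V$ oscillates by at most $s^\alpha$. So replacing $\tilde\psi$ by $\psi$ changes the last expression by at most $C\theta^2s^\alpha|B|$. Integrating \eqref{eq:push} gives \eqref{eq:haar}.
\end{proof}

If at most $M$ points of $\X$ lie within distance $\rho$ of $B$, then the last integral in \eqref{eq:haar} satisfies
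\begin{equation}\label{eq:dist}
\int_B\dist(x,\X)^{\alpha-2}\,dx\le\rho^{\alpha-2}\big(|B|+CM\rho^d\big).
\end{equation}

\subsection{A periodic cell problem}\label{sec:cell}

Let $N\ge2$, $R=N^{1/d}$ and $Q=[0,R)^d$. Given distinct points $y_1,\dots,y_N\in Q$, set
\[
\X=\{y_1,\dots,y_N\}+R\mathbb Z^d,\qquad \sigma=\sum_{j=1}^N\delta_{y_j}-1_Q\,dx,
\]
and let $K$ be the largest number of points of $\X$ in a unit ball. Let $U$ maximize $\ip\sigma\cdot$ over periodic H\"older functions, with $\int_QU=0$. Applying Section~\ref{sec:ot} on the torus gives a tight pair $(U,T)$ on $\R^d$ such that $|T^{-1}(y)|=1$ for each $y\in\X$. The displacement $Z(x)=Tx-x$ is periodic and $|Z|\le CR$. For periodic H\"older $V$ we have
\[
W:=\ip\sigma U=\int_Q|Z|^\alpha,\qquad \int_Qg_V=\ip{\sigma}{U-V}.
\]
A \emph{dyadic length} is a number $s=2^{-j}R$ with $j\ge0$ an integer. We let $E_s$ denote averaging over the dyadic subcubes of $Q$ of side $s$. Norms in the cell problem are taken over $Q$.

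\begin{lemma}\label{lem:poincare}
If $V$ is periodic and H\"older, $w=V-U$, and $s\ge1$ is dyadic, then
\[
\|w-E_sw\|_2^2\le CKs^2\int_Qg_V .
\]
\end{lemma}

\begin{proof}
Bisect the cubes of side $s$ repeatedly, cycling through the coordinates. The resulting functions $\psi$ form an orthogonal basis of the kernel of $E_s$. Consider one box $B$, whose bisected side has length $t$, and put $m=|B|^{-1}\int_Bw\psi$. Then $|m|\le Ct^\alpha$. By \eqref{eq:dist} with $\rho=\min(t,1)$, the bracket in \eqref{eq:haar} is at most $CK\max(t^\alpha,t^2)|B|$. Choosing $\theta=cm/(K\max(t^\alpha,t^2))$ gives
\[
m^2|B|\le CK\max(t^\alpha,t^2)\int_Bg_V .
\]
We sum over the boxes of each generation, and then over the generations.
\end{proof}

Taking $s=R$ shows that $U$ is unique. By compactness, it depends continuously on the points.

From now on the $y_j$ are independent and uniform on $Q$. By uniqueness, the construction commutes with translations and reflections. Thus $U$ is stationary with $\E U(x)=0$, and the law of $Z(x)$ is symmetric and does not depend on $x$. We always have $K\le CN$, and Chernoff's bound gives $\P(K>C\log N)\le N^{-3}$.

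\begin{lemma}\label{lem:tail}
Suppose that $d\ge6-2\alpha$. For all $x\in\R^d$ and $a,r>0$,
\[
\P\Big(\sup_{B(x,r)}|U|\ge ar^\alpha\Big)\le C_a\,r^{-2}\log^2N .
\]
\end{lemma}

We prove Lemma~\ref{lem:tail} in Appendix~\ref{app:tail}. If $r/2<|Z(x)|\le r$, then tightness gives $\sup_{B(x,r)}|U|\ge r^\alpha/4$. Summing over scales, we find $\P(|Z(x)|>r)\le Cr^{-2}\log^2N$. It follows that $Y=|U|+2|Z|^\alpha$ satisfies $\P(Y(x)>t)\le Ct^{-2/\alpha}\log^2N$. Integrating these tails, we obtain for $t\ge0$
\begin{equation}\label{eq:moments}
\E|Z(x)|^2\le C\log^3N,\qquad \E\big(Y(x)-at^\alpha\big)_+\le C_a(1+t)^{\alpha-2}\log^2N .
\end{equation}

Next we add a slowly varying function to the potential. Define $\omega_\ell(t)=(t+\ell)^\alpha-\ell^\alpha$ and $c_0=(1-\alpha)/2$. The modulus $\omega_\ell$ is concave and increasing, and
\begin{equation}\label{eq:omega}
\omega_\ell(t)\le\alpha\ell^{\alpha-1}t,\qquad 2c_0\min(t,\ell)^\alpha\le t^\alpha-\omega_\ell(t)\le\ell^\alpha .
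\end{equation}
For $t\le\ell$ the lower bound follows from the first inequality. It persists for $t\geq\ell$ because $t^\alpha-\omega_\ell(t)$ is increasing.

If the value of $U$ at each $y\in\X$ is raised by $\phi(y)$, some points $x$ come to prefer a site other than $Tx$. The next lemma shows that the total gain from switching is quadratic in the slope $\ell^{\alpha-1}$ of $\phi$. The exponent in \eqref{eq:three} comes from this quadratic dependence.

\begin{lemma}\label{lem:switch}
Suppose that $d\ge6-2\alpha$ and $1\le\ell\le R$, and let $\phi:\R^d\to\R$ have modulus of continuity $\omega_\ell$. Set $S(x,y)=U(x)-U(y)+\kappa(x-y)$ and
\[
G(x)=\max_{y\in\X,\ |y-x|\le\ell}\big(\phi(y)-\phi(Tx)-S(x,y)\big)_+ ,
\]
where an empty maximum is zero. Then $\E\int_QG\le CN\ell^{2\alpha-2}\log^4N$.
\end{lemma}

We prove Lemma~\ref{lem:switch} in Appendix~\ref{app:switch}. There and below we use the summation by parts formula
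\begin{equation}\label{eq:parts}
\int\chi(x)\big(F(x+z)+F(x-z)-2F(x)\big)\,dx=-\int\big(\chi(x+z)-\chi(x)\big)\big(F(x+z)-F(x)\big)\,dx .
\end{equation}

\section{Maximum likelihood and rates of convergence}

\subsection{The exact exponent}

Our main results are the following two bounds. Both hold for every choice of maximizer in \eqref{eq:mle}.

\begin{theorem}\label{thm:lower}
Suppose that $0<\alpha<1$ and $d\ge2$. Then for all sufficiently large $n$
\[
\mathcal R_n\ge c\,n^{-\alpha(2-\alpha)/d}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $0<\alpha<1$ and $d\ge6-2\alpha$. Then for all $n\ge2$
\[
\mathcal R_n\le C\,n^{-\alpha(2-\alpha)/d}\log^4n .
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} covers every $\alpha$ when $d\ge6$, and $\alpha\ge1/2$ when $d=5$. Theorem~\ref{thm:lower} shows that maximum likelihood is polynomially suboptimal in the larger range $d>4-2\alpha$. The proofs use the fact that one side of the transport problem is Lebesgue measure, and we make no claim about least squares regression.
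\end{remark}

We begin with the lower bound, which needs only Lemma~\ref{lem:haar}. The idea is that the estimator cannot follow an oscillation of wavelength much shorter than $\eps^{1-\alpha/2}$, where
\[
\eps=n^{-1/d}
\]
is the spacing of the data. In both proofs we may assume that $n$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\gamma>0$ be small and fixed. The constants $C$ below do not depend on it. Set
\[
h=1/\lceil\gamma^{-1}\eps^{\alpha/2-1}\rceil,\qquad a=Lh^\alpha/(2\pi),\qquad f_\pm(x)=1\pm a\sin(2\pi x_1/h).
\]
Then $f_\pm\in\F$ and $f_\pm\ge b$. We couple samples from these two densities, independently for each $i$. With probability $1-a$, the points $X_i^+$ and $X_i^-$ are equal and uniform. Otherwise we call $i$ special and draw $X_i^\pm$ from the density $1\pm\sin(2\pi x_1/h)$. Let $P_n^\pm$ and $\hat f_\pm$ be the empirical measures and the estimators, and put
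\[
\pi_n=\frac1n\sum_{i\text{ special}}(\delta_{X_i^+}+\delta_{X_i^-}).
\]
We have $\E\pi_n=2a\,dx$, and $nah^d$ grows like a positive power of $n$ because $d+\alpha>2$. By Chernoff's bound, with probability tending to one, $\pi_n(B)\le4a|B|$ for every cube $B$ of the grid of side $h$. We show that on this event we cannot have both
\begin{equation}\label{eq:both}
\|\hat f_+-f_+\|_2\le a/4\quad\text{and}\quad\|\hat f_--f_-\|_2\le a/4 .
\end{equation}
This gives $\mathcal R_n\ge a^2/40$, as required.

Assume \eqref{eq:both}. The errors are $2L$-H\"older and tend to zero in $L^2$, so they tend to zero uniformly, and $1/2\le\hat f_\pm\le2$. Let $w=\hat f_--\hat f_+$ and $\psi=-\operatorname{sign}\sin(2\pi x_1/h)$. Then
\[
\int w\psi\ge \frac{4a}\pi-\frac a2\ge\frac a2,\qquad \int|w|\,d\pi_n\le4a\big(\|w\|_1+Ch^\alpha\big)\le Ca^2 .
\]
The first order conditions for \eqref{eq:mle} say that $\Gamma_+=-\ip{P_n^+}{w/\hat f_+}$ and $\Gamma_-=\ip{P_n^-}{w/\hat f_-}$ are nonnegative. A common sample point contributes $-w^2/(n\hat f_+\hat f_-)\le0$ to their sum. Therefore $\Gamma_+\le2\int|w|\,d\pi_n\le Ca^2$.

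Let $\lambda=\ip{P_n^+}{1/\hat f_+}\ge1/2$, and let $\mu$ be the probability measure $P_n^+/(\lambda\hat f_+)$. If $F$ is $L$-H\"older with $\int F=1$, then $\hat f_++t(F-\hat f_+)\in\F$ for small $t>0$. Hence $\ip{\mu-dx}{F-\hat f_+}\le0$, and adding a constant to $F$ does not affect this. So $U=\hat f_+/L$ maximizes $\ip{\mu-dx}{\cdot}$ and belongs to a tight pair. For $V=\hat f_-/L$, formula \eqref{eq:gap} gives $\int g_V=\Gamma_+/(\lambda L)\le Ca^2$.

Apply Lemma~\ref{lem:haar} to each slab $\{jh\le x_1\le(j+1)h\}$ and sum. Using \eqref{eq:dist} on $\Omega$ with $\rho=\eps$ and $M=n$, we get for $0<\theta\le1/2$
\[
\theta a\le Ca^2+C\theta^2(h^\alpha+h^2\eps^{\alpha-2})\le C(a^2+\gamma^2\theta^2).
\]
The choice $\theta=a/\gamma$ gives $1/\gamma\le2C$, which is false for small $\gamma$.
\end{proof}

\subsection{Second order estimates lead to the upper bound}

For Theorem~\ref{thm:upper} we need two estimates in the cell problem of Section~\ref{sec:cell}, and we assume $d\ge6-2\alpha$ in both. The first says that nearly the whole value $W$ can be collected close to any slowly varying function.

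\begin{proposition}\label{prop:competitor}
Let $1\le\ell\le R$, let $\phi:\R^d\to\R$ be deterministic with modulus $\omega_\ell$, and set $\eta(x)=c_0\min(\dist(x,Q^c),\ell)^\alpha$. There is a function $v$, determined by $y_1,\dots,y_N$, such that $|v|\le\eta$, the sum $\phi+v$ is H\"older, and
\[
\E\ip\sigma v\ge\E W-CN\big(\ell^{2\alpha-2}+R^{-1}\big)\log^4N,\qquad \E\int|v|\,d|\sigma|\le CN\log^4N .
\]
\end{proposition}

\begin{proof}
Since $|\eta(x)-\eta(y)|\le c_0\min(|x-y|,\ell)^\alpha$, the functions $\phi\pm\eta$ are H\"older by \eqref{eq:omega}. As in McShane's extension formula \cite{Mc}, define $v$ by
\[
(\phi+v)(x)=\max\Big\{\phi(x)-\eta(x),\ \max_j\big[\phi(y_j)+\min(U,\eta)(y_j)-\kappa(x-y_j)\big]\Big\}.
\]
This function is H\"older and lies between $\phi-\eta$ and $\phi+\eta$. By \eqref{eq:omega}, a term with $|x-y_j|>\ell$ is at most $\phi(x)-\eta(x)$. A term with $|x-y_j|\le\ell$ is at most $\phi(Tx)+U(x)+G(x)$. Write $\Delta(x)=\phi(Tx)-\phi(x)$, so that $|U+\Delta|\le Y$. Then almost everywhere on $Q$
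\begin{equation}\label{eq:vupper}
v\le\max\{-\eta,\,U+\Delta+G\}\le U+\Delta+G+(Y-\eta)_+ .
\end{equation}

For the rest of the proof, extend $\eta$ and $v$ periodically from $Q$. Then $\eta$ is H\"older, and $v$ is $2$-H\"older because $|v|\le\eta$. At the sites we have $v\ge\min(U,\eta)=U-(U-\eta)_+$, and
\[
\sum_j(U-\eta)_+(y_j)=\int_Q(U-\eta)_+(Tx)\,dx\le\int_Q(Y-\eta)_+ .
\]
Together with \eqref{eq:vupper}, this gives
\[
\ip\sigma v\ge W-\int_Q\big(G+2(Y-\eta)_++\Delta\big).
\]
Lemma~\ref{lem:switch} bounds the first error. For the second, \eqref{eq:moments} and $\alpha<1$ give
\[
\E\int_Q(Y-\eta)_+\le C\big(R^{d-1}+N\ell^{\alpha-2}\big)\log^2N .
\]
For the third, let $Z_0=Z(0)$. By stationarity, symmetry, and \eqref{eq:parts} with $\chi=1_Q$,
\[
\E\int_Q\Delta=\frac12\,\E\int_Q\big(\phi(x+Z_0)+\phi(x-Z_0)-2\phi(x)\big)\,dx\le CR^{d-1}\E|Z_0|^2\le CR^{d-1}\log^3N .
\]
This proves the first estimate.

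By \eqref{eq:vupper} we have $v\le Y+G$. Also $v(Tx)\ge\min(U(Tx),0)\ge-|U(x)|$, so $v(x)\ge-Y(x)$. Hence $|v(x)|+|v(Tx)|\le3Y(x)+2G(x)$. Integrating over $Q$ proves the second estimate.
\end{proof}

The next proposition is a localized bound in the opposite direction.

\begin{proposition}\label{prop:local}
Let $\zeta:\R^d\to[0,1]$ vanish outside $Q$ and have Lipschitz constant at most $C/R$, and let $\phi$ be bounded and measurable on $Q$. Assume both are deterministic. Let $V$ be a random H\"older function on $Q$, which may depend on the points in any way, and put $u=V-\phi$. Then for $\theta>0$
\[
\E\ip{\sigma}{\zeta u}\le\frac{\E W}{|Q|}\int_Q\zeta+\theta\,\E\int u^2\,d|\sigma|+\frac{CN\log^3N}{\theta R^2}.
\]
\end{proposition}

\begin{proof}
Let $m(x,z)=\min(\zeta(x),\zeta(x+z))$, and abbreviate $m=m(x,Z(x))$. Then $\ip\sigma{\zeta u}$ is the integral over $\R^d$ of
\[
(\zeta u)(Tx)-(\zeta u)(x)=m\big(u(Tx)-u(x)\big)+\big(\zeta(Tx)-m\big)u(Tx)-\big(\zeta(x)-m\big)u(x),
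\]
where values of $u$ outside $Q$ have coefficient zero. In the first term, the part coming from $V$ is at most $\zeta(x)|Z(x)|^\alpha$, and $\E|Z(x)|^\alpha=\E W/|Q|$. The part coming from $\phi$ has expected integral zero, since $\int m(x,z)(\phi(x+z)-\phi(x))\,dx$ is odd in $z$. The other two terms contribute at most
\[
\frac CR\int_{T^{-1}Q}|Z(x)||u(Tx)|\,dx+\frac CR\int_Q|Z||u|\le\theta\int u^2\,d|\sigma|+\frac{C}{\theta R^2}\int_Q|Z|^2 .
\]
Here we used that $T^{-1}Q$ is a fundamental domain for $R\mathbb Z^d$. We conclude by \eqref{eq:moments}.
\end{proof}

It remains to apply these estimates on cubes small enough that $f_0$ is almost constant.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set
\[
h=\eps^{1-\alpha/2},\qquad H=1/\lceil\eps^{\alpha-1}\rceil,\qquad \tau=h^{2\alpha}\log^4n=n^{-\alpha(2-\alpha)/d}\log^4 n .
\]
Then $\eps\ll h\ll H\ll1$, and each of the quantities
\begin{equation}\label{eq:scales}
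\eps^\alpha(h/\eps)^{2\alpha-2},\quad \eps^\alpha H^\alpha,\quad \eps^{1+\alpha}/H,\quad(\eps/H)^2,\quad\eps^{2\alpha},\quad n^{-1/2}
\end{equation}
is at most $Ch^{2\alpha}$. Write $u=\hat f-f_0$ and $\mathcal E=\E\big(\|u\|_2^2+\ip{P_n}{u^2}\big)$. We must show that $\mathcal E\le C\tau$.

\smallskip
\emph{Step 1. Reduction to uniform samples.}
For $\beta\in\{0,1\}^d$, let $\Q_\beta$ consist of the cubes of the grid $H\mathbb Z^d+H\beta/2$ that are contained in $\Omega$, and let $\Q=\bigcup_\beta\Q_\beta$. Take uniform marks $\Theta_i\in[0,1]$, independent of each other and of the sample. For $Q\in\Q$ set
\[
m_Q=\inf_Qf_0,\qquad I_Q=\{i: X_i\in Q,\ \Theta_i\le m_Q/f_0(X_i)\},\qquad N_Q=|I_Q| .
\]
Conditionally on $I_Q$, the sample points are independent. Those with $i\in I_Q$ are uniform on $Q$. The others have density $(f_0-m_Q1_Q)/(1-m_Q|Q|)$, which is at most $CH^\alpha$ on $Q$.

The count $N_Q$ is binomial, with mean $nm_Q|Q|$ of order $\eps^{-\alpha d}$. Call $Q$ good if $|N_Q/\E N_Q-1|\le\eps^{2\alpha}$. Since $d\ge5$, this fails with probability at most $2\exp(-c\eps^{-\alpha})$. For good $Q$ put
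\[
\sigma_Q=\frac{|Q|}{N_Q}\sum_{i\in I_Q}\delta_{X_i}-1_Q\,dx .
\]
Dividing lengths by $\eps_Q=HN_Q^{-1/d}$, which is of order $\eps$, and function values by $L\eps_Q^\alpha$, we arrive at the cell problem with $N=N_Q$ and $R=H/\eps_Q$. Let $W_Q=L\eps_Q^{d+\alpha}W$ be its value in the original units. If $Q$ is not good, put $\sigma_Q=0$ and $W_Q=0$. Finally, set
\[
\overline W=2^{-d}\sum_{Q\in\Q}\E W_Q .
\]

\smallskip
\emph{Step 2. The linear term at $\hat f$.}
We claim that for $0<\theta\le1$
\begin{equation}\label{eq:step2}
\E\ip\nu u\le\overline W+C\theta\mathcal E+C\tau/\theta .
\end{equation}
Let $\zeta_Q$ be the product of one-dimensional tent functions that equals one at the center of $Q$ and vanishes outside $Q$. Its mean over $Q$ is $2^{-d}$. The remainder $\zeta_0=1-\sum_{Q\in\Q}\zeta_Q$ takes values in $[0,1]$, has Lipschitz constant $C/H$, and vanishes at points of $\Omega$ farther than $H/2$ from $\partial\Omega$.

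Let $\mu_Q=(nm_Q)^{-1}\sum_{i\in I_Q}\delta_{X_i}$. Averaging $\mu_Q-1_Q\,dx$ over the marks gives $1_Q\nu$, and $u$ does not depend on the marks. Moreover, the expected total variation of $\mu_Q-1_Q\,dx-\sigma_Q$ is at most $C\eps^{2\alpha}|Q|$. Since $|u|\le C$, we obtain
\[
\E\ip\nu{\zeta_Qu}\le\E\ip{\sigma_Q}{\zeta_Qu}+C\eps^{2\alpha}|Q| .
\]
We apply Proposition~\ref{prop:local} conditionally on $I_Q$, with $V$ and $\phi$ the rescalings of $\hat f$ and $f_0$, and with $L\eps_Q^\alpha\theta$ in place of $\theta$. This gives
\[
\E\ip{\sigma_Q}{\zeta_Qu}\le2^{-d}\E W_Q+\theta\,\E\int u^2\,d|\sigma_Q|+C\theta^{-1}|Q|(\eps/H)^2\log^3n .
\]
As $|\sigma_Q|\le C1_Q(P_n+dx)$, summing over $Q$ bounds $\E\ip\nu{(1-\zeta_0)u}$ by the right side of \eqref{eq:step2}.

The function $\zeta_0$ is supported in the cubes of $\Q_0$ that touch $\partial\Omega$, which have total volume at most $CH$. On such a cube let $\bar u$ be the mean of $u$. Then $F=\zeta_0(u-\bar u)$ is $C$-H\"older and $|F|\le CH^\alpha$. As in \cite{Du}, we telescope $F$ over its averages on dyadic subcubes $B$ of side $s\in[\eps,H]$. Since $\E|\nu(B)|\le C(|B|/n)^{1/2}$ and $\E|\nu|(Q)\le2|Q|$, we get
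\[
\E|\ip\nu{F1_Q}|\le C|Q|\Big(\eps^\alpha+\sum_{s}s^\alpha(\eps/s)^{d/2}\Big)\le C|Q|\eps^\alpha .
\]
We also have
\[
\E\big[\bar u\ip\nu{\zeta_01_Q}\big]\le\theta\,\E\int_Qu^2+\frac{\E\ip\nu{\zeta_01_Q}^2}{\theta|Q|}\le\theta\,\E\int_Qu^2+\frac C\theta|Q|(\eps/H)^d .
\]
Summing over these cubes and using \eqref{eq:scales} proves \eqref{eq:step2}.

\smallskip
\emph{Step 3. Competitors close to $f_0$.}
For $x\in\R^d$ define $\phi(x)=\min_{y\in\Omega}\{f_0(y)+L\omega_h(|x-y|)\}$. It has modulus $L\omega_h$, and $f_0-Lh^\alpha\le\phi\le f_0$ on $\Omega$ by \eqref{eq:omega}. For good $Q$, let $v_Q$ be the function given by Proposition~\ref{prop:competitor} with $\ell=h/\eps_Q$, expressed in the original units. Otherwise let $v_Q=0$. Then $\phi+v_Q$ is $L$-H\"older and $|v_Q|\le c_0L\min(\dist(\cdot,Q^c),h)^\alpha$. By \eqref{eq:scales},
\begin{equation}\label{eq:vQ}
\E\ip{\sigma_Q}{v_Q}\ge\E W_Q-C|Q|\tau,\qquad\E\int|v_Q|\,d|\sigma_Q|\le C|Q|\eps^\alpha\log^4n .
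\end{equation}

We now replace $\sigma_Q$ by $\nu$. For good $Q$ and $i\in I_Q$, the weights $1/(nf_0(X_i))$ and $|Q|/N_Q$ have ratio $1+O(H^\alpha)$. Given $I_Q$, the remaining points are independent of $v_Q$ and have density at most $CH^\alpha$ on $Q$. Therefore
\begin{equation}\label{eq:replace}
\E|\ip{\nu-\sigma_Q}{v_Q}|\le CH^\alpha\,\E\int|v_Q|\,d|\sigma_Q|\le C|Q|\tau .
\end{equation}

Let $F_\beta=\phi+\sum_{Q\in\Q_\beta}v_Q$. If $x$ and $y$ do not lie in a common cube of $\Q_\beta$, then $|F_\beta-\phi|\le c_0L\min(|x-y|,h)^\alpha$ at both points. So $F_\beta$ is $L$-H\"older, by \eqref{eq:omega}. Put $\tilde f_\beta=F_\beta+1-\int_\Omega F_\beta$. Then $\|\tilde f_\beta-f_0\|_\infty\le Ch^\alpha$, and so $\tilde f_\beta\in\F$. The term $\ip\nu{\phi-f_0}$ has mean zero, and $\E|\nu(\Omega)|\le Cn^{-1/2}$. Hence \eqref{eq:vQ} and \eqref{eq:replace} give
\begin{equation}\label{eq:step3}
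2^{-d}\sum_\beta\E\ip\nu{\tilde f_\beta-f_0}\ge\overline W-C\tau .
\end{equation}

\smallskip
\emph{Step 4. Comparison of likelihoods.}
We have $\log(1+t)\le t-ct^2$ for $-1<t\le C$, and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. The likelihood of $\hat f$ is at least that of $\tilde f_\beta$, so \eqref{eq:nu} yields
\[
c\ip{P_n}{u^2}\le\ip\nu u-\ip\nu{\tilde f_\beta-f_0}+Ch^{2\alpha}.
\]
Average over $\beta$ and take expectations. By \eqref{eq:step2} and \eqref{eq:step3} the term $\overline W$ cancels, which leaves
\[
\E\ip{P_n}{u^2}\le C\theta\mathcal E+C\tau/\theta .
\]
Finally, partition $\Omega$ into equal cubes $B$ with side of order $h$. Outside an event of probability at most $Ch^{-d}\exp(-cnh^d)$, all of them satisfy $P_n(B)\ge b|B|/2$. Since $u$ oscillates by at most $Ch^\alpha$ on each cube, we get $\mathcal E\le C\,\E\ip{P_n}{u^2}+Ch^{2\alpha}$. Taking $\theta$ to be a small constant gives $\mathcal E\le C\tau$.
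\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. If $\Phi$ is a square integrable function of independent variables, and $\Phi^{(j)}$ is obtained by resampling the $j$th variable, then $\operatorname{Var}\Phi\le\frac12\sum_j\E(\Phi-\Phi^{(j)})^2$. The effect of resampling is controlled by the following deterministic estimate.

\begin{lemma}\label{lem:one}
Let $d\ge5$, and let $U'$ be the potential obtained when $y_1$ is replaced by $y_1'$. Then for dyadic $s\ge1$
\[
\|E_s(U'-U)\|_2^2\le CK^2s^{4-d}.
\]
\end{lemma}

\begin{proof}
Adding a constant to $U'$ can only increase the left side, so we may assume that $w=U'-U$ has median zero on $Q$. For $t>0$ let $m(t)=|\{x\in Q:w(x)>t\}|\le N/2$, and let $v=\min((w-t)_+,t)$. The functions
\[
U+v=\min\{\max(U,U'-t),\,U+t\},\qquad U'-v=\max\{\min(U',U+t),\,U'-t\}
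\]
are H\"older. Since $U'$ is optimal for the new measure $\sigma'$, we have $\ip{\sigma'}v\ge0$. Therefore
\[
\int_Qg_{U+v}=-\ip\sigma v\le\ip{\sigma'-\sigma}v=v(y_1')-v(y_1)\le t .
\]
Let $r\ge1$ be the smallest dyadic length with $r^d\ge2m(t)$. By Cauchy--Schwarz, $\|E_rv\|_2^2\le\frac12\|v\|_2^2$. Lemma~\ref{lem:poincare} then gives $t^2m(2t)\le\|v\|_2^2\le CKr^2t$. Thus, for some $A=CK$,
\[
m(2t)\le\frac At\big(1+m(t)\big)^{2/d}.
\]

Let $q=d/(d-2)$ and $M=\sup_{0<t\le A}(t/A)^qm(t)$, which is finite. Since $1+2q/d=q$, the recursion implies $M\le2^q(1+M)^{2/d}$, and so $M\le C$. In particular $m(A)\le\min(C,N/2)$, so every point is within distance $C$ of the set $\{w\le A\}$. As $w$ is $2$-H\"older, $w\le A+C$ everywhere. The same argument applies to $-w$, with $v=\min((-w-t)_+,t)$ and the H\"older functions $U-v$ and $U'+v$. We conclude that
\[
|\{x\in Q:|w(x)|>t\}|\le C(K/t)^q\qquad\text{for all }t>0 .
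\]
Split $w=w_1+w_2$, where $w_1=w1_{\{|w|\le Ks^{2-d}\}}$. Since $1<q<2$, integrating the last bound gives $\|w_1\|_2^2\le CK^2s^{4-d}$ and $\|w_2\|_1\le CKs^2$. The lemma follows from $\|E_sw_1\|_2\le\|w_1\|_2$ and $\|E_sw_2\|_2^2\le s^{-d}\|w_2\|_1^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The hypothesis implies $d\ge5$. Apply the Efron--Stein inequality to the mean of $U$ over each dyadic cube of side $s\ge1$, and sum over the cubes. By Lemma~\ref{lem:one},
\[
\E\|E_sU\|_2^2\le CNs^{4-d}\,\E K^2\le CNs^{4-d}\log^2N .
\]
By stationarity, each of these means has second moment at most $Cs^{4-d}\log^2N$.

The claim is trivial for $r\le C_a$. The event is empty for $r\ge C_aR$, since $|U|\le CR^\alpha$. In the remaining range, choose a dyadic $s\ge\max(1,c_ar)$ with $(\sqrt d\,s)^\alpha\le ar^\alpha/2$. At most $C_a$ cubes of side $s$ meet $B(x,r)$. On the event in question, the mean of $U$ over one of them has absolute value at least $ar^\alpha/2$. By Chebyshev's inequality this has probability at most $C_ar^{4-d-2\alpha}\log^2N$, and $4-d-2\alpha\le-2$.
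\end{proof}

\section{Proof of Lemma~\ref{lem:switch}}\label{app:switch}

We need a quantitative form of the injectivity of $\nabla\kappa$:
\begin{equation}\label{eq:twist}
|\nabla\kappa(z)-\nabla\kappa(z')|\ge c\,|z|^{\alpha-1}\frac{|z-z'|}{|z'|}\qquad\text{for }0<|z|\le|z'| .
\end{equation}
To see this, write the two gradients as $Ae$ and $A'e'$ with unit vectors $e,e'$, and let $\delta$ be the left side. Then $\delta\ge A-A'\ge(1-\alpha)A(1-|z|/|z'|)$, and $A|e-e'|\le\delta+A-A'\le2\delta$. Now \eqref{eq:twist} follows from $|z-z'|/|z'|\le(1-|z|/|z'|)+|e-e'|$.

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Put $p=\ell^{\alpha-1}$. For almost every $x$ with $G(x)>0$, choose a maximizing site $y$, breaking ties lexicographically. Consider the two distances $|x-y|$ and $|x-Tx|$. Let $r\ge1$ be the smallest power of two that is at least as large as both, and let $s$ be the largest power of two that exceeds neither. Let $A_{r,s}$ be the set of $x$ with these values, and let $A_r=\bigcup_sA_{r,s}$. Only $O(\log N)$ values of $r$ occur, since $r\le CR$.

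We first show that every cube $B$ of side $s$ satisfies
\begin{equation}\label{eq:scube}
\int_{B\cap A_{r,s}}G\le Cp^2r^2s^{-\alpha}|B| .
\end{equation}
Let $\kappa_s(z)=\kappa(z)$ for $|z|\ge s$, and $\kappa_s(z)=s^\alpha+\frac\alpha2s^{\alpha-2}(|z|^2-s^2)$ for $|z|\le s$. Then $\kappa_s\ge\kappa$, its gradient is bounded by $s^{\alpha-1}$, and its gradient is $s^{\alpha-2}$-Lipschitz. The function
\[
U_s(x)=\sup_{y'\in\X}\{U(y')-\kappa_s(x-y')\}\le U(x)
\]
is therefore $s^{\alpha-1}$-Lipschitz, and $U_s+\frac12s^{\alpha-2}|x|^2$ is convex. Thus for all $x$ and $\xi$
\[
D_\xi(x):=U_s(x+\xi)+U_s(x-\xi)-2U_s(x)+s^{\alpha-2}|\xi|^2\ge0 .
\]
Apply \eqref{eq:parts} with a smooth cutoff $\chi\ge1_B$ such that $\|\chi\|_1\le Cs^d$ and $\|\nabla\chi\|_1\le Cs^{d-1}$. This gives
\begin{equation}\label{eq:Dint}
\int_BD_\xi\le Cs^{\alpha-2}|\xi|^2|B| .
\end{equation}
For $x\in A_{r,s}$, use the site $y$ in $U_s(x+\xi)$ and the site $Tx$ in $U_s(x-\xi)$. Both are at distance at least $s$ from $x$, so Taylor's formula gives
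\[
D_\xi(x)\ge\xi\cdot\big(\nabla\kappa(x-Tx)-\nabla\kappa(x-y)\big)-S(x,y).
\]
By \eqref{eq:twist}, the difference of gradients has length at least $cs^{\alpha-1}|y-Tx|/r$. Hence one of the $2d$ fixed vectors $\xi=\pm Cprs^{1-\alpha}e_k$ satisfies
\[
D_\xi(x)\ge p|y-Tx|-S(x,y)\ge G(x).
\]
Summing \eqref{eq:Dint} over these vectors proves \eqref{eq:scube}.

Next let $B$ be a cube of side $r$. For $1\le s\le r$ we tile it by cubes of side $s$. For $s<1$, the set $B\cap A_{r,s}$ lies within distance $2s$ of $\X$, so it is covered by $CK|B|$ cubes of side $s$. Therefore
\begin{equation}\label{eq:rcube}
\int_{B\cap A_r}G\le Cp^2r^2|B|\Big(\sum_{s\ge1}s^{-\alpha}+K\sum_{s<1}s^{d-\alpha}\Big)\le CKp^2r^2|B| .
\end{equation}

Finally, we show that $B$ rarely meets $A_r$. Let $x\in A_r$ with $r\ge2$, and put $M=\sup_{B(x,r)}|U|$. Tightness gives $|x-Tx|^\alpha\le2M$. Since $G(x)>0$, we also have
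\[
|x-y|^\alpha<U(y)-U(x)+\omega_\ell(|x-y|)+|x-Tx|^\alpha .
\]
As $|x-y|\le\ell$, \eqref{eq:omega} yields $2c_0|x-y|^\alpha\le4M$. One of the two distances exceeds $r/2$, so $M\ge cr^\alpha$. Lemma~\ref{lem:tail}, applied to a ball of radius $Cr$ around $B$, shows that $B$ meets $A_r$ with probability at most $Cr^{-2}\log^2N$. This bound is trivial for $r=1$.

Combining this with \eqref{eq:rcube} and the bounds on $K$ from Section~\ref{sec:cell}, we obtain
\[
\E\int_{B\cap A_r}G\le Cp^2r^2|B|\big(r^{-2}\log^3N+N^{-2}\big)\le Cp^2|B|\log^3N .
\]
We cover $Q$ by such cubes, of total volume at most $CN$, and sum over the $O(\log N)$ values of $r$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKT} M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.
\bibitem{BM} L.~Birg\'e and P.~Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 97, 1993.
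\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Ch} S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.
\bibitem{DM} A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172, 2023.
\bibitem{Du} R.~M.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem{GM} W.~Gangbo and R.~J.~McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177, 1996.
\bibitem{GO} A.~Gloria and F.~Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. \emph{Ann. Probab.}, 39, 2011.
\bibitem{Han} Q.~Han. Set structured global empirical risk minimizers are rate optimal in general dimensions. \emph{Ann. Statist.}, 49, 2021.
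\bibitem{KDR} G.~Kur, Y.~Dagan, and A.~Rakhlin. Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.
\bibitem{KGGS} G.~Kur, F.~Gao, A.~Guntuboyina, and B.~Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.
\bibitem{KPR} G.~Kur, E.~Putterman, and A.~Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
\bibitem{Mc} E.~J.~McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem{SZ} J.~Schmidt-Hieber and P.~Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.
\bibitem{St} G.~Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15, 1965.
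\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{WS} W.~H.~Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23, 1995.
\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
\bibitem{Lip1} \emph{Risk and bias of least squares in convex and Lipschitz regression}. Preprint, arXiv:2612.35456, 2026.
\bibitem{Lip2} \emph{Sup-norm convergence rates of nonparametric least squares estimators via local perturbations}. Preprint, arXiv:2612.09358, 2026.
\end{thebibliography}

\end{document}
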